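# Every entangled pure state beats classical strategies in almost any XOR game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which entangled states are useful in a random 2-player XOR game, given by a uniformly random $n\times n$ sign matrix and uniformly distributed questions. Suppose that the players share one copy of a finite-dimensional pure state with squared Schmidt coefficients $\lambda_1\ge\dots\ge\lambda_d>0$. We show that, in a $1-o(1)$ fraction of the games, their optimal bias is $1+\Theta(\sum_k\lambda_{k+1}^3/\lambda_k^2)\pm o(1)$ times the classical one, with absolute constants. In particular, every fixed entangled pure state gives a constant-factor advantage. For two qubits with concurrence $s$, the advantage is of order $s^6$, and so is the amount of white noise that reduces it to $o(1)$.

## 1 Introduction

Two players who cannot communicate can sometimes coordinate better if they share an entangled state. Gisin [8] proved that every entangled pure state is useful in this way. For example, consider

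$$|\psi_s\rangle=\cos\theta\,|00\rangle+\sin\theta\,|11\rangle,\qquad 0\le\theta\le\pi/4,$$

which has concurrence $s=\sin2\theta$. In the CHSH game, this state multiplies the best classical bias (the winning probability minus the losing probability) by $\sqrt{1+s^2}$.

The CHSH game was designed to exhibit such an effect. Ambainis et al. [1] showed that no design is needed. They considered XOR games in which Alice and Bob receive independent uniform questions $i,j\in\{1,\dots,n\}$ and must return two signs with product $A_{ij}$. For almost every sign matrix $A$, the quantum bias is at least $1.2$ times the classical bias $\Delta_{cl}$.

In that result, the players may choose their state. What happens if the state is given to them, and is only slightly entangled? One might expect a threshold: a random game has $4^n$ classical strategies, and the best of them could outperform everything that a weak state allows.

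We show that pure states have no such threshold, and we determine the advantage of each of them up to an absolute constant. Let $\Delta_\rho$ be the best bias achievable with one copy of $\rho$. With probability $1-o(1)$ over $A$, the following statements hold.

- For every pure state $\psi$ with squared Schmidt coefficients $\lambda_1\ge\dots\ge\lambda_d>0$,
$$\frac{\Delta_\psi}{\Delta_{cl}}=1+\Theta\Big(\sum_{k=1}^{d-1}\frac{\lambda_{k+1}^3}{\lambda_k^2}\Big)\pm o(1).$$
Neither the constants nor the $o(1)$ term depend on $\psi$ or $d$.
- For the noisy state $\rho_{s,\nu}=(1-\nu)|\psi_s\rangle\langle\psi_s|+\nu I/4$, the ratio $\Delta_{\rho_{s,\nu}}/\Delta_{cl}$ is $1+\Theta(s^6)\pm o(1)$ if $\nu\le cs^6$, and $1+o(1)$ if $\nu\ge Cs^6$. Here $c,C>0$ are absolute constants.

Thus Gisin's theorem holds for a typical XOR game, but with exponent 6 in place of 2. It does not extend to all nonlocal mixed states. For small $s$ and $Cs^6\le\nu\le s^2/4$, the state $\rho_{s,\nu}$ violates the CHSH inequality, because $(1-\nu)\sqrt{1+s^2}>1$ [10]. Nevertheless, its advantage in a random game tends to zero. The formula also shows that two copies of $\psi_s$ are far better than one: they give an advantage of order $s^2$.

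The exponent comes from the structure of nearly optimal classical strategies. We prove that Alice can ignore a fraction of order $T^2$ of her questions, and no more, at a relative loss of order $T^3$. On these questions she is free to measure in a complementary basis, which gains about $s^2T^2$. The best choice is $T\approx s^2$. The main step in the upper bound is to show that all submatrices of $A$ indexed by such questions have small norm. A union bound over submatrices would lose a logarithmic factor here.

**Related work.** A bounded amount of entanglement suffices to approximate the quantum bias of any XOR game (see [19]). This does not address a prescribed, weakly entangled state. Random correlation matrices are studied in [9]. In [12, 18], the state is fixed and the measurements are random, while the Bell inequality is chosen afterwards. In our setting, the inequality is random and the measurements are chosen afterwards. We know of no earlier result on the advantage of weakly entangled states in this setting.

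Our proofs use the theory of the Sherrington–Kirkpatrick (SK) spin glass, and the theorem of Chen, Issa and Mourrat [6] that relates it to its bipartite version. The scalings $T^2$ and $T^3$ for the SK model were predicted by Thouless, Anderson and Palmer [22]; see also [15].

## 2 Technical preliminaries

The letters $c,C$ denote positive absolute constants, which may change between occurrences. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

For a real $n\times n$ matrix $A$ and a bipartite state $\rho$, define

$$B(x,y)=n^{-3/2}\sum_{i,j}A_{ij}x_iy_j,\qquad \omega_n=\max_{x,y\in[-1,1]^n}B(x,y),$$

$$V(\rho)=\max_{M_i,N_j}\ n^{-3/2}\sum_{i,j}A_{ij}\operatorname{tr}\big(\rho\,(M_i\otimes N_j)\big),$$

where $M_i,N_j$ are Hermitian operators of norm at most 1. This covers general measurements, local ancillas and shared randomness. For a sign matrix, $\Delta_{cl}=\omega_n/\sqrt n$ and $\Delta_\rho=V(\rho)/\sqrt n$. We call $\omega_n-B(x,y)$ the *deficit* of $(x,y)$.

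We consider Bernoulli matrices $A$, with independent uniform signs, and Gaussian ones, with independent standard normal entries. We write $G=A/\sqrt n$. In both cases $\|G\|\le3$ w.h.p. By the Cauchy–Schwarz inequality,

$$n^{-3/2}\Big\|\sum_{i,j}A_{ij}M_i\otimes N_j\Big\|\le\|G\|\max_i\|M_i\|\max_j\|N_j\|.\tag{1}$$

The following standard application of Lindeberg's method [5] lets us move between the two cases.

**Lemma 1.** Let $\mathcal X_n$ be a deterministic set of $e^{O(n)}$ matrices with entries in $[-1,1]$, and let $f(A)=n^{-3/2}\max_{X\in\mathcal X_n}\sum_{i,j}A_{ij}X_{ij}$. The expectations of $f$ for Bernoulli and Gaussian $A$ differ by $o(1)$, and both variances are $O(1/n)$.

**Proof:** The function $(\beta n)^{-1}\log\sum_X\exp(\beta n^{-1/2}\sum A_{ij}X_{ij})$ is within $O(1/\beta)$ of $f$. Its third derivative in any one entry is $O(\beta^2n^{-5/2})$. Replacing the entries one at a time therefore changes its expectation by $O(\beta^2n^{-1/2})$ in total. Take $\beta=n^{1/6}$. The variance bound follows from the Efron–Stein inequality. ∎

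We also use Gaussian integration by parts [17]. Let $Y,L$ be jointly Gaussian centered processes on a finite set. Let $\langle\cdot\rangle$ average over independent samples $\zeta,\zeta'$ from the distribution proportional to $e^{L}$. Then

$$\mathbb E\langle Y(\zeta)\rangle=\mathbb E\langle K(\zeta,\zeta)-K(\zeta,\zeta')\rangle,\qquad K(\zeta,\zeta')=\mathbb E\,Y(\zeta)L(\zeta').\tag{2}$$

The SK Hamiltonian is $H(x)=(2n)^{-1/2}\sum_{i,j}g_{ij}x_ix_j$, with independent standard normal $g_{ij}$. Its covariance is $(x,x')^2/(2n)$. The limits

$$F(\beta)=\lim_n\frac1{\beta n}\mathbb E\log\sum_{\sigma\in\{\pm1\}^n}e^{\beta H(\sigma)},\qquad P=\lim_n\frac1n\mathbb E\max_{\sigma\in\{\pm1\}^n}H(\sigma)$$

exist, and $P\le F(\beta)\le P+(\log2)/\beta$. We put $\omega=2P$, which is numerically $1.526\ldots$. The Parisi formula [20], recalled in Appendix A, expresses $F(\beta)$ as a minimum over probability measures on $[0,1]$. The minimizer is unique [3] and is called the Parisi measure.

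**Lemma 2.** For every $T>0$, we have $F(1/T)\le P+6T^3$. If $T<1$, the largest point $q$ in the support of the Parisi measure at $\beta=1/T$ satisfies $q>0$ and

$$cT^2\le1-q\le16T^2.$$

**Proof:** In Appendix A. ∎

**Theorem 1 ([6]).** Let $A$ be Gaussian and $\mathcal Z(\beta)=\sum_{x,y\in\{\pm1\}^n}e^{\beta(x,Gy)}$. For every $\beta>0$,

$$\limsup_n\frac1{\beta n}\mathbb E\log\mathcal Z(\beta)\le2F(\beta).$$

Since [6] is a recent preprint, Appendix B derives this statement from an earlier theorem of Mourrat [14].

In the other direction, we use a comparison as in Bates and Sohn [4]. Let $\Sigma_k$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k$ zeros, and let $H'$ be an independent copy of $H$. For Gaussian $A$, the processes $(x,Gy)$ and $H(x)+H'(y)$ on $\Sigma_k\times\Sigma_k$ have equal variances. The first has smaller covariances, because $ab\le(a^2+b^2)/2$. Slepian's inequality gives

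$$\mathbb E\max_{x,y\in\Sigma_k}B(x,y)\ge\frac2n\,\mathbb E\max_{x\in\Sigma_k}H(x).\tag{3}$$

Theorem 1, Lemma 1 and the case $k=0$ of (3) imply that $\omega_n\to\omega$ in probability, for both distributions of $A$.

## 3 Two-qubit lower and upper bound

**Theorem 2.** There are absolute constants $c,C>0$ and a sequence $\epsilon_n\to0$ with the following property. For a random XOR game with $n$ questions per player, w.h.p.,

$$(1-\nu)(1+cs^6)-\epsilon_n\ \le\ \frac{\Delta_{\rho_{s,\nu}}}{\Delta_{cl}}\ \le\ 1+2\max(Cs^6-\nu,\,0)+\epsilon_n$$

for all $s,\nu\in[0,1]$.

**Proof:** By (1), $V(\rho)$ is w.h.p. 3-Lipschitz in the trace norm. Using finer and finer grids of pairs $(s,\nu)$, it suffices to prove the bounds for fixed $s,\nu$ with an arbitrarily small fixed error. We do this in the next two subsections.

### 3.1 Lower bound

We first find a good classical strategy that ignores many questions. It is obtained by averaging two nearby configurations of the SK model. Define

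$$\varphi_k(\beta)=\frac1n\mathbb E\log\sum_{\operatorname{dist}(\sigma,\tau)=k}e^{\beta(H(\sigma)+H(\tau))},$$

where $\sigma,\tau\in\{\pm1\}^n$ and dist is the Hamming distance. The next lemma is a form of a known property of the Parisi measure; see [7].

**Lemma 3.** Fix $\beta,\eta>0$ and an open interval $I\subset(0,1)$ that meets the support of the Parisi measure $\mu$. For all large $n$, there is $k$ with $1-2k/n\in I$ and $\varphi_k(\beta)\ge2\beta F(\beta)-\eta$.

**Proof:** Write $R=(\sigma,\tau)/n$. Replace $H$ by $H+\epsilon\tilde H$, where $\tilde H$ is an independent centered Gaussian process with covariance $n\sum_{p\ge2}8^{-p}R^{2p}$. The new model contains all even interactions. Hence the averaged law of $|R|$, for two independent Gibbs samples, converges to its Parisi measure $\mu_\epsilon$ ([21]; [17, Section 3.7]).

As $\epsilon\to0$, the Parisi functionals converge uniformly. Uniqueness of the minimizer gives $\mu_\epsilon\to\mu$ weakly, so $\mu_\epsilon(I)>0$ for small $\epsilon$.

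By the symmetry $\tau\mapsto-\tau$ and the pigeonhole principle, there is $k$ with $1-2k/n\in I$ such that two Gibbs samples are at distance $k$ with averaged probability $\Omega(1/n)$. Let $Z^\epsilon$ be the perturbed partition function, and let $Z_k^\epsilon$ be the corresponding sum over pairs at distance $k$. Then $Z_k^\epsilon/(Z^\epsilon)^2=\Omega(1/n)$ with probability $\Omega(1/n)$. Gaussian concentration of the two logarithms gives

$$\mathbb E\log Z_k^\epsilon\ge2\,\mathbb E\log Z^\epsilon-o(n).$$

By Jensen's inequality, $\mathbb E\log Z^\epsilon\ge\mathbb E\log Z^0$ and $\mathbb E\log Z_k^\epsilon\le n\varphi_k(\beta)+2\beta^2\epsilon^2n$. Now choose $\epsilon$ small enough. ∎

**Lemma 4.** Fix $T\in(0,1)$ and let $A$ be Bernoulli. There is $k=k(n)\ge cT^2n$ such that, w.h.p., some $x,y\in\Sigma_k$ satisfy $B(x,y)\ge\omega-CT^3$.

**Proof:** Let $\beta=1/T$. Apply Lemma 3 with $\eta=T^2$ and a small interval around the point $q$ of Lemma 2. We obtain $k$ with

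$$cT^2\le k/n\le16T^2,\qquad \varphi_k(\beta)\ge\beta(\omega-T^3).$$

Dropping the constraint on the distance and using Lemma 2 gives, for large $n$,

$$\varphi_k(\beta/2)\le\beta F(\beta/2)+o(1)\le\tfrac\beta2(\omega+97T^3).$$

Let $\langle\cdot\rangle$ be the Gibbs average over pairs at distance $k$, at inverse temperature $\beta$. Since $\varphi_k$ is convex,

$$\frac1n\mathbb E\langle H(\sigma)+H(\tau)\rangle=\varphi_k'(\beta)\ge\frac{\varphi_k(\beta)-\varphi_k(\beta/2)}{\beta/2}\ge\omega-99T^3.$$

Put $m=(\sigma+\tau)/2\in\Sigma_k$ and $z=(\sigma-\tau)/2$. As $H$ is quadratic, $H(\sigma)+H(\tau)=2H(m)+2H(z)$. All covariances of $H$ are nonnegative, and $(z,\sigma)^2=(z,\tau)^2=k^2$. So (2) gives

$$\mathbb E\langle H(z)\rangle\le\beta k^2/n\le256\,T^3n.$$

Therefore $\frac2n\mathbb E\max_{\Sigma_k}H\ge\omega-CT^3$. The lemma follows from (3) and Lemma 1. ∎

We now use these vectors in a version of Gisin's strategy. Let $S$ be the zero set of $x$. Let $z$ have independent uniform signs on $S$ and zeros elsewhere. By Khintchine's inequality, $\mathbb E_z|\sum_iA_{ij}z_i|\ge\sqrt{k/3}$ for every $j$. Hence there are a choice of $z$ and a vector $w\in\{\pm1\}^n$ with $B(z,w)\ge\sqrt{k/(3n)}$.

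With $Z,X$ denoting the Pauli matrices, the players use

$$M_i=x_iZ+z_iX,\qquad N_j=y_j\cos\phi\;Z+w_j\sin\phi\;X.$$

These operators have norm at most 1. In the state $\psi_s$, the expectations of $Z\otimes Z$ and $X\otimes X$ are $1$ and $s$, and those of $Z\otimes X$ and $X\otimes Z$ vanish. The strategy thus has value $B(x,y)\cos\phi+sB(z,w)\sin\phi$. For the best $\phi$, the value is nonnegative and its square is

$$B(x,y)^2+s^2B(z,w)^2\ge\omega^2-CT^3+cs^2T^2.$$

For $s>0$, take $T$ to be a small absolute constant times $s^2$. The value is then at least $\omega(1+cs^6)$. All the observables are traceless, so white noise multiplies the value by $1-\nu$. Since $\omega_n\to\omega$, this proves the lower bound. The case $s=0$ is trivial.

### 3.2 Upper bound

By (1), restricting the observables to a finite $\delta$-net changes $V(\rho_{s,\nu})$ by at most $6\delta$ w.h.p. Lemma 1 therefore allows us to assume that $A$ is Gaussian throughout this subsection.

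Call a set $S$ of Alice's questions *$T$-soft* if there are $x,y\in[-1,1]^n$ with deficit at most $T^3$ and $x_i=0$ for all $i\in S$. Soft sets of Bob's questions are defined symmetrically.

**Lemma 5.** Fix $T>0$. W.h.p., the following statements hold, as do their versions with the players exchanged.

1. Every $T$-soft set has at most $21T^2n$ elements.
2. If $y\in\{\pm1\}^n$ and $\|Gy\|_1\ge(\omega_n-T^3)n$, then $\{i:|(Gy)_i|\le T\}$ is $5T$-soft.
3. If $S$ is $T$-soft for Alice and $S'$ is $T$-soft for Bob, then the submatrix $G_{S\times S'}$ has operator norm at most $CT$.

**Proof:** Let $\beta=1/T$. Theorem 1, Lemma 2 and Gaussian concentration show that, w.h.p., every $y\in\{\pm1\}^n$ satisfies

$$\prod_i2\cosh\big(\beta(Gy)_i\big)\le\mathcal Z(\beta)\le\exp(\beta\omega_nn+13T^2n).\tag{4}$$

Let $S$ be $T$-soft. By bilinearity, we can choose its witness so that $y\in\{\pm1\}^n$ and $x_i=\pm1$ outside $S$. The product in (4) is then at least $2^{|S|}\exp(\beta\omega_nn-T^2n)$. Thus $|S|\log2\le14T^2n$, which gives part 1.

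Let $S$ be the set in part 2. Now the product is at least $(1+e^{-2})^{|S|}\exp(\beta\|Gy\|_1)$, so $|S|\le111T^2n$. Take $x_i=0$ on $S$ and $x_i=\operatorname{sign}(Gy)_i$ elsewhere. The deficit of $(x,y)$ is at most $T^3+T|S|/n\le(5T)^3$.

For part 3, let $p=21T^2$. For each nonempty set $S$, fix a $1/4$-net $\mathcal N(S)$ of the unit sphere of $\mathbb R^S$, with at most $9^{|S|}$ points. Consider all tuples $\zeta=(x,y,x',y',u,v)$ such that:

- $y,x'\in\{\pm1\}^n$;
- $x,y'\in\{0,\pm1\}^n$ have nonempty zero sets $S,S'$, each of size at most $pn$;
- $u\in\mathcal N(S)$ and $v\in\mathcal N(S')$.

This set of tuples does not depend on $A$. Define

$$W(\alpha)=\log\sum_\zeta\exp\big(\beta(x,Gy)+\beta(x',Gy')+\alpha(u,Gv)\big).$$

Since $1+2\cosh a\le(2\cosh\frac a2)^2$, we have

$$\sum_{x\in\{0,\pm1\}^n}\ \sum_{y\in\{\pm1\}^n}e^{\beta(x,Gy)}\le\mathcal Z(\beta/2)^2.$$

Hence $W(0)\le4\log\mathcal Z(\beta/2)+2pn\log9$. By Theorem 1 and Lemma 2, $\mathbb EW(0)\le2\beta\omega n+CT^2n$ for large $n$.

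Next we apply (2) with $Y(\zeta)=(u,Gv)$. The covariance of $(u,Gv)$ and $(a,Gb)$ is $(u,a)(v,b)/n$, and $\|u\|_1,\|v\|_1\le\sqrt{pn}$. For $0\le\alpha\le Tn$, this gives

$$|K|\le2\beta p+\alpha/n\le43T,\qquad\text{so}\qquad\frac d{d\alpha}\mathbb EW(\alpha)\le86T.$$

The function $W(Tn)$ is $O_T(\sqrt n)$-Lipschitz in the entries of $A$. By concentration, w.h.p.,

$$W(Tn)\le2\beta\omega_nn+CT^2n.$$

Now let $S,S'$ be nonempty $T$-soft sets. By part 1, their witnesses occur among our tuples. We can choose $u,v$ in the nets with $(u,Gv)\ge\frac12\|G_{S\times S'}\|$. This single tuple gives

$$W(Tn)\ge2\beta(\omega_n-T^3)n+\tfrac12Tn\,\|G_{S\times S'}\|.$$

Comparing the last two inequalities proves part 3. ∎

The next lemma controls the off-diagonal entries of the observables.

**Lemma 6.** Fix $\epsilon\in(0,1)$. W.h.p., the following holds. Let $x,y,\bar x,\bar y\in[-1,1]^n$, and let $D$ and $\bar D$ be the deficits of $(x,y)$ and $(\bar x,\bar y)$. Suppose that $u,v\in\mathbb C^n$ satisfy

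$$|u_i|^2\le1-x_i^2,\qquad|v_j|^2\le1-y_j^2,\qquad u_i\bar x_i=v_j\bar y_j=0$$

for all $i,j$. Then $|B(u,v)|\le C(D+\epsilon)^{5/6}(\bar D+\epsilon)^{1/6}$.

**Proof:** Let $\mathcal T=\{2^j\epsilon^{1/3}:j\ge0\}$. Assume that $\|G\|\le3$, and that Lemma 5 holds at $T$ and $5T$ for the finitely many $T\in\mathcal T$ below 1. For $T\ge1$, the bounds $CT^2n$ on sizes and $CT$ on norms hold for all sets.

Let $T_0$ and $\bar T$ be the least elements of $\mathcal T$ with $T_0^3\ge D$ and $\bar T^3\ge\bar D$. Then $T_0^3\le8(D+\epsilon)$ and $\bar T^3\le8(\bar D+\epsilon)$.

Let $y^*\in\{\pm1\}^n$ be Bob's best reply to $x$, and put $h=Gy^*$. We have

$$\omega_nn\ge\sum_i|h_i|\ge\sum_i|h_i||x_i|\ge(\omega_n-D)n,$$

and therefore

$$\sum_i|h_i||u_i|^2\le2\sum_i|h_i|(1-|x_i|)\le2T_0^3n.\tag{5}$$

For $k\ge0$, let $S_k=\{i:|h_i|\le2^kT_0\}$, and let $S_{-1}=\emptyset$. Define Bob's sets $S_k'$ in the same way, from Alice's best reply to $y$. By Lemma 5,

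$$|S_0|,|S_0'|\le CT_0^2n,\qquad\|G_{S_k\times S_k'}\|\le C2^kT_0.$$

Let $u^k$ be the restriction of $u$ to $S_k\setminus S_{k-1}$, and define $v^k$ similarly. The bound on $|S_0|$ for $k=0$, and (5) for $k\ge1$, give $\|u^k\|^2\le C2^{-k}T_0^2n$. The same holds for $v^k$.

The supports of $u$ and $v$ are $\bar T$-soft, with witness $(\bar x,\bar y)$. So the submatrix of $G$ on these supports has norm at most $C\bar T$. Combining the two bounds on norms,

$$
\begin{aligned}
|B(u,v)|&\le CT_0^2\sum_{k,l\ge0}2^{-(k+l)/2}\min\big(2^{\max(k,l)}T_0,\ \bar T\big)\\
&\le CT_0^2\sum_{l\ge0}\min\big(2^{l/2}T_0,\ 2^{-l/2}\bar T\big)\ \le\ CT_0^{5/2}\,\bar T^{1/2}.
\end{aligned}
$$

This is the required bound. ∎

We can now finish the proof of Theorem 2. The value is affine in each observable, so we may assume that every observable is an extreme point. On a qubit, such an observable is either $\pm I$ or traceless. Write

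$$M_i=\begin{pmatrix}x_i&u_i\\u_i^*&x_i'\end{pmatrix},\qquad N_j=\begin{pmatrix}y_j&v_j\\v_j^*&y_j'\end{pmatrix},\qquad\bar x=\frac{x+x'}2,\qquad\bar y=\frac{y+y'}2.$$

These vectors satisfy the assumptions of Lemma 6. The value of the strategy is

$$(1-\nu)\big[\cos^2\theta\,B(x,y)+\sin^2\theta\,B(x',y')+s\operatorname{Re}B(u,v)\big]+\nu B(\bar x,\bar y).$$

Since $\cos^2\theta\ge1/2$, this is at most

$$\omega_n+(1-\nu)\big(s|B(u,v)|-D/2\big)-\nu\bar D.$$

Lemma 6 and Young's inequality give $s|B(u,v)|\le\frac12(D+\epsilon)+Cs^6(\bar D+\epsilon)$. Hence

$$V(\rho_{s,\nu})\le\omega_n+(Cs^6-\nu)\bar D+(C+1)\epsilon.$$

As $0\le\bar D\le2\omega_n$ and $\epsilon$ is arbitrary, the upper bound follows. ∎

## 4 Lower and upper bound for all pure states

For $|\psi\rangle=\sum_{k=1}^d\sqrt{\lambda_k}\,|kk\rangle$ with $\lambda_1\ge\dots\ge\lambda_d>0$, let

$$\Lambda(\psi)=\sum_{k=1}^{d-1}\frac{\lambda_{k+1}^3}{\lambda_k^2}.$$

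This quantity is positive exactly when $\psi$ is entangled.

**Theorem 3.** There are absolute constants $c,C>0$ and a sequence $\epsilon_n\to0$ with the following property. For a random XOR game with $n$ questions per player, w.h.p.,

$$c\,\Lambda(\psi)-\epsilon_n\ \le\ \frac{\Delta_\psi}{\Delta_{cl}}-1\ \le\ C\,\Lambda(\psi)+\epsilon_n$$

simultaneously for all finite-dimensional bipartite pure states $\psi$.

**Proof:** We show that this holds for every matrix that satisfies the conclusion of Theorem 2 with $\nu=0$. Put $r_k=\sqrt{\lambda_{k+1}/\lambda_k}$ for $k<d$, and $r_d=0$. Then $\Lambda(\psi)=\sum_k\lambda_kr_k^6$.

For the lower bound, group the Schmidt basis into pairs $\{k,k+1\}$, using either all odd $k<d$ or all even $k<d$. The remaining basis vectors form blocks of size one. With block-diagonal observables, the value is the weighted average of the values of the blocks.

On a block of size one, the players use an optimal classical strategy. The block $\{k,k+1\}$ has weight $\lambda_k+\lambda_{k+1}\ge\lambda_k$ and holds a two-qubit state of concurrence

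$$\frac{2\sqrt{\lambda_k\lambda_{k+1}}}{\lambda_k+\lambda_{k+1}}\ge r_k.$$

By Theorem 2, $\Delta_\psi/\Delta_{cl}-1\ge c\sum\lambda_kr_k^6-\epsilon_n$, where the sum is over $k$ of the chosen parity. For one of the two parities, the sum is at least $\Lambda(\psi)/2$.

For the upper bound, we expand

$$\langle\psi|M_i\otimes N_j|\psi\rangle=\sum_k\lambda_k\Big[(M_i)_{kk}(N_j)_{kk}+2\operatorname{Re}\sum_{l>k}\sqrt{\lambda_l/\lambda_k}\,(M_i)_{kl}(N_j)_{kl}\Big].$$

Let $V_k$ be the sum over $i,j$ of $n^{-3/2}A_{ij}$ times the $k$-th bracket. The value of the strategy is $\sum_k\lambda_kV_k$.

Fix $k$, and put $x_i=(M_i)_{kk}$ and $y_j=(N_j)_{kk}$. Since $\|M_i\|\le1$, we have $\sum_{l>k}|(M_i)_{kl}|^2\le1-x_i^2$, and similarly for $N_j$. Also $\sqrt{\lambda_l/\lambda_k}\le r_k$ for $l>k$. So the second term of the bracket equals

$$2r_k\sqrt{1-x_i^2}\,\sqrt{1-y_j^2}\;(a_i,b_j)$$

for some real vectors $a_i,b_j$ of length at most 1. We apply Grothendieck's inequality, whose real constant is less than 2, to the matrix with entries $A_{ij}\sqrt{1-x_i^2}\sqrt{1-y_j^2}$. It gives numbers $u_i=\pm\sqrt{1-x_i^2}$ and $v_j=\pm\sqrt{1-y_j^2}$ with

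$$V_k\le B(x,y)+4r_kB(u,v).$$

If $4r_k\le1$, the right-hand side is the value of the observables $x_iZ+u_iX$ and $y_jZ+v_jX$ on the state $\psi_{4r_k}$. By Theorem 2, it is at most $\omega_n(1+Cr_k^6+\epsilon_n)$. If $4r_k>1$, it is at most $\omega_n(1+4r_k)\le\omega_n(1+4^6r_k^6)$. Summing with the weights $\lambda_k$ completes the proof. ∎

## 5 Conclusion

Every fixed entangled pure state gives a constant-factor advantage in almost any large XOR game, and the size of the advantage can be read off from the Schmidt coefficients. For two qubits, both the advantage and the tolerance to white noise are of order $s^6$.

We have not determined the leading constants. Above the noise threshold, our bound leaves open whether the advantage is exactly zero or merely tends to zero. The proof also needs the players to have equally many questions, because it compares the game with the SK model. It would be interesting to know whether the exponent changes for rectangular games.

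## Appendix A. The SK model at low temperature

In this section, we prove Lemma 2. For $T\ge1$, the claim follows from $F(1/T)\le P+T\log2$. From now on, $\beta=1/T>1$.

### A.1 The Parisi formula

For a probability measure $\mu$ on $[0,1]$, let $\gamma(t)=\beta\mu([0,t])$, and let $\Phi$ solve

$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma\Phi_x^2\big)=0,\qquad\Phi(1,x)=f_\beta(x):=\beta^{-1}\log(2\cosh\beta x).$$

The Parisi formula [20] states that

$$F(\beta)=\min_\mu\Big(\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt\Big).$$

The function $\Phi(t,\cdot)$ is smooth, even and convex, with $|\Phi_x|<1$, and Itô's formula applies to $\Phi$ and its $x$-derivatives [2, 11].

Let $\mu$ be the minimizer. Let $d\xi_t=\gamma(t)\Phi_x(t,\xi_t)\,dt+dW_t$, where $\xi_0=0$ and $W$ is a Brownian motion. Put $\Gamma(t)=\mathbb E\,\Phi_x(t,\xi_t)^2$. By [2, Theorems 1 and 5, Proposition 3], we have $0\in\operatorname{supp}\mu$, $\Gamma'(t)=\mathbb E\,\Phi_{xx}(t,\xi_t)^2$, and

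$$\Gamma(t)=t,\quad\Gamma'(t)\le1\qquad\text{for }t\in\operatorname{supp}\mu.\tag{6}$$

At $q=\max\operatorname{supp}\mu$, we have $\Phi(q,x)=f_\beta(x)+\beta(1-q)/2$. In particular $q>0$, since otherwise $\Gamma'(0)=\beta^2>1$.

We need two more facts. First, for the diffusion started at $(t,x)$, Itô's formula gives

$$\Phi_{xx}(t,x)=\mathbb E\Big[\beta\big(1-\Phi_x(1,\xi_1)^2\big)+\int_t^1\gamma(u)\Phi_{xx}(u,\xi_u)^2\,du\Big],$$

$$1-\Phi_x(t,x)^2=\mathbb E\Big[1-\Phi_x(1,\xi_1)^2+\int_t^1\Phi_{xx}(u,\xi_u)^2\,du\Big].$$

Since $\gamma(t)\le\gamma(u)\le\beta$, it follows that

$$\gamma(t)(1-\Phi_x^2)\le\Phi_{xx}\le\beta(1-\Phi_x^2).\tag{7}$$

Second, by Girsanov's theorem, the law of $\xi_t$ is $e^{\gamma(t)\Phi(t,x)}r_t(dx)$, where

$$r_t(dx)=\mathbb E\Big[\exp\Big(-\beta\int_{[0,t]}\Phi(u,W_u)\,\mu(du)\Big);\ W_t\in dx\Big].$$

The measure $r_t$ is even. It is also log-concave: approximate the integral by finite sums, use the convexity of $\Phi$, and apply Prékopa's theorem. Thus $r_t$ is either a multiple of $\delta_0$ or a mixture of Lebesgue measures on intervals $[-a,a]$. For nonnegative even functions $f_1,f_2$ that are continuous at 0, this gives

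$$\int_0^af_1\le\int_0^af_2\ \text{ for all }a>0\quad\Longrightarrow\quad\int f_1\,dr_t\le\int f_2\,dr_t.\tag{8}$$

### A.2 Upper bound on $1-q$

**Claim 1.** Let $t\in\operatorname{supp}\mu$ and $g=\gamma(t)>0$. Then

$$J_t:=e^{g\Phi(t,0)}\int e^{-g|x|/2}\,r_t(dx)\le\frac8{g^2},\qquad1-t\le\frac{16}{g^2}.$$

**Proof:** By (7), $\Phi_x(t,x)\ge\tanh(gx)$ for $x\ge0$. For $a>0$ and $b=\min(a,1/g)$, the Cauchy–Schwarz inequality gives

$$\int_0^a\Phi_{xx}(t,x)^2\,dx\ge\frac{\tanh^2(gb)}b\ge\frac{g^2b}4\ge\frac{g^2}8\int_0^ae^{-gx/2}\,dx.$$

Using (6), (8) and $\Phi(t,x)\ge\Phi(t,0)$, we get $1\ge\Gamma'(t)\ge g^2J_t/8$.

By (7) again, the $x$-derivative of $\log\big(e^{g\Phi}(1-\Phi_x)\big)$ is at most $-g$. By symmetry,

$$e^{g\Phi(t,x)}\big(1-\Phi_x(t,x)^2\big)\le2e^{g\Phi(t,0)}e^{-g|x|}.$$

Integrating against $r_t$ gives $1-t=1-\Gamma(t)\le2J_t$. ∎

Since $\gamma(q)=\beta$, Claim 1 shows that $1-q\le16T^2$.

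### A.3 Upper bound on $F$

For small $\epsilon>0$, use $\tilde\gamma=\min(\gamma,\beta-\epsilon)$ in the Parisi formula for $F(\beta-\epsilon)$. Let $\tilde\Phi$ be the corresponding solution, and put $w=\tilde\Phi-\Phi$. Since $\tilde\gamma\le\gamma\le\beta$,

$$w_t+\tfrac12w_{xx}+\gamma\Phi_xw_x+\tfrac\beta2w_x^2\ge0.$$

So $e^{\beta w(t,\xi_t)}$ is a submartingale, and $w(0,0)\le\beta^{-1}\log\mathbb E\,e^{\beta w(q,\xi_q)}$. Uniformly in $x$,

$$w(q,x)=\epsilon\beta^{-2}h(\beta x)-\epsilon(1-q)/2+O(\epsilon^2),$$

where $h(y)=\log(2\cosh y)-y\tanh y\le(1+2|y|)e^{-2|y|}$. Also, because $\gamma(t)<\beta$ for $t<q$,

$$\frac12\int_0^1t(\gamma-\tilde\gamma)\,dt=\frac{\epsilon(1-q^2)}4+o(\epsilon)\le\frac{\epsilon(1-q)}2+o(\epsilon).$$

Together, these give

$$F(\beta-\epsilon)-F(\beta)\le\epsilon\beta^{-2}\,\mathbb E\,h(\beta\xi_q)+o(\epsilon).$$

The law of $\xi_q$ is $e^{\beta\Phi(q,0)}\cosh(\beta x)\,r_q(dx)$, and $h(y)\cosh y\le2e^{-|y|/2}$. By Claim 1, $\mathbb E\,h(\beta\xi_q)\le2J_q\le16\beta^{-2}$.

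The function $F$ is locally Lipschitz, since $\beta F(\beta)$ is convex. We have shown that $-F'(\beta)\le16\beta^{-4}$ for almost every $\beta>1$. Integrating to infinity gives $F(\beta)-P\le6T^3$.

### A.4 Lower bound on $1-q$

This bound also follows from Lopatto's theorem that $\operatorname{supp}\mu$ is an interval [13]. We give a direct argument. We may assume that $1-q<T^2/2$.

By (7), $\Gamma'(t)\le\beta^2(1-\Gamma(t))$. If $t_0\in(1-T^2,q)$ were in the support, we would have $\Gamma'<1$ on $[t_0,q]$. This contradicts $\Gamma(q)-\Gamma(t_0)=q-t_0$. So there is a largest support point $q'<q$, and $\ell=\sqrt{1-q'}$ satisfies

$$\ell\ge T,\qquad\ell^2/2\le q-q'\le\ell^2.$$

On $[q',q)$, the function $\gamma$ equals a constant $g\le\beta$. By Claim 1, $g\ell\le4$.

Let $Y_x$ be normal with mean $x$ and variance $q-q'$, and let $K=e^{g\Phi(q,0)}$. Since $\gamma$ is constant on $[q',q)$, Girsanov's theorem gives

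$$e^{g\Phi(q',x)}\,\mathbb E[f(\xi_q)\mid\xi_{q'}=x]=K\,\mathbb E\big[f(Y_x)\cosh^{g/\beta}(\beta Y_x)\big].\tag{9}$$

First take $f(y)=\cosh^{-2}(\beta y)$. For $|x|\le\ell$, we have $\Pr[|Y_x|\le T]\ge cT/\ell$. Integrating (9) against $r_{q'}$ and using (6),

$$1-q\ge c\,\frac T\ell\,K\,r_{q'}([-\ell,\ell]).\tag{10}$$

Next take $f(y)=1-\tanh\beta y$. Since $\Phi_x(t,\xi_t)$ is a martingale, the conditional expectation in (9) equals $1-\Phi_x(q',x)$. Put $\kappa=\max(g,1/\ell)$, so that $g\le\kappa\le\beta$ and $\kappa\ell\le4$. Checking the two signs of $y$ separately gives $f(y)\cosh^{g/\beta}(\beta y)\le2e^{-\kappa y}$. Hence, for $x\ge0$,

$$e^{g\Phi(q',x)}\big(1-\Phi_x(q',x)^2\big)\le4K\,\mathbb E\,e^{-\kappa Y_x}\le4e^8Ke^{-x/\ell}.$$

By symmetry, (6) and (8),

$$\ell^2=1-\Gamma(q')\le4e^8K\int e^{-|x|/\ell}\,r_{q'}(dx)\le4e^8K\,r_{q'}([-\ell,\ell]).$$

Together with (10), this gives $1-q\ge cT\ell\ge cT^2$, which completes the proof of Lemma 2.

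## Appendix B. The bipartite free energy

We derive Theorem 1 from Mourrat's Hamilton–Jacobi bound. The result is due to [6], and we claim no novelty for this section.

Let $U_k=\{a\in\mathbb R^k:0\le a_1\le\dots\le a_k\}$. For $a\in U_k$, let $m_a(t)=\#\{l:a_l\le t\}/k$, and let $\Psi$ solve

$$\Psi_t+\tfrac12\big(\Psi_{xx}+m_a\Psi_x^2\big)=0,\qquad\Psi(t,x)=\log\cosh x-t/2\ \text{ for }t\ge a_k.$$

Put $\chi(a)=-\Psi(0,0)$. Let $f_k(\vartheta,b,b')$ be the viscosity solution on $[0,\infty)\times U_k\times U_k$, with Neumann boundary condition, of

$$\partial_\vartheta f=2k\sum_l\partial_{b_l}f\;\partial_{b_l'}f,\qquad f(0,b,b')=\chi(b)+\chi(b').\tag{11}$$

Mourrat [14] proves a comparison principle for this equation, and the bound

$$\limsup_n\frac1n\mathbb E\log\mathcal Z(\beta)\le2\log2+\frac{\beta^2}2-\lim_kf_k(\beta^2,0,0).\tag{12}$$

(Our variables $\vartheta,b,b'$ are twice his.)

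**Claim 2.** The function $\chi$ is convex on $U_k$.

**Proof:** Let $d\xi_t=m_a(t)\Psi_x(t,\xi_t)\,dt+dW_t$ with $\xi_0=0$, and let $p_l(a)=\mathbb E\,\Psi_x(a_l,\xi_{a_l})^2$. The function $\chi$ is continuous, and it is smooth in the interior of $U_k$, where $\partial_l\chi=p_l/(2k)$ [2, equation (19)].

We use two monotonicity properties, in the spirit of [16]. On $x\ge0$, the function $u=\Psi_x$ solves $u_t+\frac12u_{xx}+m_auu_x=0$, with $u(t,0)=0$ and $u,u_x\ge0$. By the maximum principle, lowering $m_a$ lowers $u$ on $x\ge0$. It therefore lowers the drift of the reflected diffusion $|\xi_t|$, and makes $|\xi_t|$ stochastically smaller. Increasing $a_j$ lowers $m_a$, so $\partial_jp_l\le0$ for $j\ne l$.

Adding $\delta>0$ to every $a_j$ amounts to starting the diffusion from a centered normal variable of variance $\delta$. This makes $|\xi|$ stochastically larger at corresponding times, so $\sum_j\partial_jp_l\ge0$.

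The Hessian of $\chi$ is thus symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Such a matrix is positive semidefinite. ∎

Fix an interior point $a$ and write $p_l=p_l(a)$. The affine function

$$2\chi(a)+\frac1{2k}\sum_lp_l(b_l+b_l'-2a_l)+\frac\vartheta{2k}\sum_lp_l^2$$

solves the differential equation in (11). Its outward normal derivatives are nonpositive, because $0\le p_1\le\dots\le p_k$. By Claim 2, it lies below $f_k$ at $\vartheta=0$. The comparison principle gives

$$f_k(\beta^2,0,0)\ge2\chi(a)-\frac1k\sum_lp_la_l+\frac{\beta^2}{2k}\sum_lp_l^2.$$

Let $k\to\infty$, choosing $a_l\in(0,\beta^2)$ so that the empirical measure of the numbers $a_l/\beta^2$ tends to the Parisi measure $\mu$. By continuity in the measure [2, Proposition 1] and by (6), which holds for every $\beta>0$, the right-hand side tends to

$$2\log2+\beta^2-2\beta\Phi(0,0)-\frac{\beta^2}2\int t^2\,d\mu.$$

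Substituting this in (12), we obtain

$$\limsup_n\frac1n\mathbb E\log\mathcal Z(\beta)\le2\beta\Phi(0,0)-\frac{\beta^2}2\Big(1-\int t^2\,d\mu\Big)=2\beta F(\beta).$$

This proves Theorem 1.
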